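\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Sn}[1]{\mathbb{S}^{#1}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Jn}{\mathcal{J}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Zt}{\mathbb{Z}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Sharp Volume Exponents for Attitude Synchronization in $\SO$ without a Common Frame in Rooted Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
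We ask from how large a set of initial attitudes $N$ rigid bodies with no common orientation frame can be made to synchronize, uniformly over all switchings among rooted digraphs. A protocol may use memory, communication and identities, provided that it either depends continuously on the switching signal or acts with a positive delay. For complete synchronization, the largest attainable Haar measure is $(\frac12-\frac1\pi+o(1))^N$. Moreover, in any family of sets that attains this exponent, a typical configuration has all but $o(N)$ agents in one ball of radius $\frac\pi2$, up to fixed changes of the body frames. These two statements use the double cap theorem from a recent preprint. For incomplete synchronization, where a single body axis is aligned, the largest attainable measure is $(\frac12+o(1))^N$. Known memoryless laws attain both exponents, and so do torque-level laws for bodies that start at rest.
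\end{abstract}

\section{Introduction}
Satellites and other rigid bodies that sense only one another have to agree on an attitude without a common reference. Under directed switching graphs, the standard guarantees require the agents to start in a convex region~\cite{moreau,lin,thunberg14,thunberg18}. Pereira, Boskos and Dimarogonas~\cite{pereira} treat two such problems together. In \emph{complete} synchronization the rotation matrices are aligned, and the agents start in an open ball of radius $\frac\pi2$. In \emph{incomplete} synchronization one axis of each body is aligned, and these axes start in an open hemisphere. The network does not know the center of the region. Independent uniform attitudes meet these conditions with a probability that is exponentially small in the number of agents, so it is natural to look for better protocols.

Larger basins are known when the graph, or the switching signal, is fixed before the initial condition is chosen. Almost global convergence holds on spheres of dimension at least two over connected undirected graphs~\cite{markdahl18}. It can also be obtained from reshaped potentials~\cite{tron}, auxiliary variables~\cite{sarlette09} or randomization~\cite{sarlette08}. On the negative side, continuous feedback cannot stabilize an attitude globally~\cite{bhat}, and particular consensus laws have undesired attractors~\cite{markdahlobs,sidorenko}. None of these results bounds the volume on which an arbitrary protocol can work for all switching signals.

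In this paper, we determine that volume on the exponential scale. We require convergence to be uniform over all signals whose graph is rooted at all times. We allow every protocol without a common frame that is continuous in the signal or has a positive delay. The optimal volume is $(\frac12-\frac1\pi+o(1))^N$ for complete synchronization and $(\frac12+o(1))^N$ for incomplete synchronization. The two constants are the volumes of the two regions in~\cite{pereira}. Thus memory, communication and identities do not improve the exponents. In the complete case we also show that the ball is essentially the only optimal region. The sharp statements for that case rely on the double cap theorem in the preprint~\cite{ibiapina}. Without it, our proof and~\cite{bekker} place the constant between $0.1816$ and $0.1943$.

The two problems are handled in the same way. A topological argument shows that a set of successful initial conditions cannot contain certain finite patterns on any three or four agents. An entropy argument then turns this local restriction into a bound on the volume. Several ingredients have precedents. Viewing the executions of a protocol as a simplex comes from distributed computing~\cite{herlihy99,herlihy03}, where rooted networks are known to be the natural setting for approximate agreement in Euclidean space~\cite{charron}. The conditioning step of the entropy argument is adapted from~\cite{montanari,raghavendra}. The compactness argument for sets without orthogonal pairs follows~\cite{decorte}.

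Sections~\ref{sec:notation} and~\ref{sec:prelim} contain the notation and the volume bound for sets that avoid a pattern. Section~\ref{sec:sync} defines protocols and finds the patterns for the two problems. Section~\ref{sec:analysis} establishes the main theorems, and Section~\ref{sec:examples} gives examples.

\section{Notation}\label{sec:notation}
We write $G=\SO$, $\Id$ for its identity and $\mu$ for its Haar probability measure. Random elements of $G$ and $\Sn{2}$ are uniform unless stated otherwise. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $e_1,e_2,e_3$ is the standard basis. The rotation angle of $R^TR'$ is $\theta(R,R')$. For $C\in G$, let
\[
\Ball(C)=\{R:\theta(C,R)<\tfrac\pi2\},\quad
\rho_c=\mu(\Ball(C))=\tfrac12-\tfrac1\pi .
\]
We identify $\Sn{3}$ with the unit quaternions, with double cover $\Rot:\Sn{3}\to G$. Then $\Ball(\Id)=\Rot(\Cone)$, where $\Cone=\{q:\operatorname{Re}q>\cos\frac\pi4\}$. The \emph{half-turn} about $v\in\Sn{2}$ is $s_v=2vv^T-\Id=s_{-v}$. Two rotations differ by a half-turn exactly when their quaternions are orthogonal.

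The agents are indexed by $\Nset=\{1,\dots,N\}$, and $\Delta$ is the simplex of probability vectors on $\Nset$. Given $X\subset G^N$ and a tuple $I$ of distinct agents, $X_I$ is the projection of $X$ onto these coordinates. For a probability density $f$ on $G$, we put $D(f)=\int f\log f\,d\mu$.

\section{Preliminaries}\label{sec:prelim}
We first give a condition under which a subset of $G^N$ is exponentially small. In Section~\ref{sec:sync}, it is verified for both synchronization problems.

\begin{defn}
Let $T\subset G$ be finite and $L\in\mathbb N$. A set $X\subset G^N$ \emph{$L$-avoids} $T$ if
\[
TQ_1\times\dots\times TQ_L\not\subset X_I
\]
for every tuple $I$ of $L$ distinct agents and all $Q_1,\dots,Q_L\in G$.
\end{defn}

A \emph{random pattern} is a set $T=\{g_1,\dots,g_m\}$, where $m$ is fixed and $(g_1,\dots,g_m)$ has any distribution on $G^m$. Its frequency in a Borel set $S\subset G$ is
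\[
a(S)=\Prb(TQ\subset S),
\]
where $Q\in G$ is uniform and independent of $T$.

\begin{thm}\label{thm:volume}
Let $T$ be a random pattern and $\rho\in(0,1)$, and assume that
\begin{equation}\label{eq:abundant}
\inf\{a(S):\mu(S)\ge\rho\}>0 .
\end{equation}
If $L$ is fixed and the Borel sets $X_N\subset G^N$ $L$-avoid every realization of $T$, then $\limsup_N\mu^N(X_N)^{1/N}\le\rho$.
\end{thm}

Appendix~\ref{app:volume} contains the proof. For complete synchronization we also use the following solution of Witsenhausen's problem, stated for $\Sn{3}/\{\pm1\}=G$.

\begin{thm}[Double cap theorem, Corollary 4.2 of~\cite{ibiapina}]\label{thm:cap}
If no two elements of a Borel set $S\subset G$ differ by a half-turn, then $\mu(S)\le\rho_c$. If equality holds, then $S$ equals some $\Ball(C)$ up to a null set.
\end{thm}

The weaker inequality $\mu(S)\le0.1943$ is proved in~\cite{bekker}.

\section{Synchronization}\label{sec:sync}
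A switching signal $\sigma$ assigns a digraph on $\Nset$ to each $t\ge0$. It is right-continuous and has finitely many switches in bounded intervals. We write $j\in\Nset_i(\sigma(t))$ when agent $i$ can measure agent $j$ and receive from it. A digraph is \emph{rooted} if information from some agent can reach all the others. Let $\Sigma$ be the set of signals whose graph is rooted at all times. The root may change.

\begin{defn}\label{def:protocol}
A \emph{protocol} assigns to each initial condition $R=(R_1,\dots,R_N)\in G^N$ and each $\sigma\in\Sigma$ trajectories $R_i(t;R,\sigma)\in G$ that start at $R_i$. It uses no common frame, that is,
\begin{equation}\label{eq:frame}
R_i(t;gR,\sigma)=gR_i(t;R,\sigma)\quad\text{for all }g\in G,
\end{equation}
and it is of one of the following two types.

\emph{Continuous.} If the agents of a set $W$ never have neighbors outside $W$, their trajectories depend on $R$ only through $(R_j)_{j\in W}$. Also, $R_i(t;R,\sigma_n)\to R_i(t;R,\sigma)$ whenever the measure of $\{t'\le t:\sigma_n(t')\ne\sigma(t')\}$ tends to zero.

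\emph{Delayed.} There is $\tau>0$ with the following property. For signals that are constant on each $[k\tau,(k+1)\tau)$, define the \emph{views} $\xi_i(0)=R_i$ and
\[
\xi_i(k+1)=\big(\Nset_i(\sigma(k\tau)),\,(\xi_j(k))_{j\in\Nset_i(\sigma(k\tau))\cup\{i\}}\big).
\]
Then the trajectory of agent $i$ on $[0,k\tau]$ is a function of $\xi_i(k)$.
\end{defn}

The first type includes forward complete, locally Lipschitz differential equations driven by relative measurements and by messages from neighbors. These may be time-varying, may differ between agents, and may have any internal states with prescribed initial values in the body frames. Torque control is thus included. The second type includes sampled-data controllers with arbitrary, possibly discontinuous, logic. Both types may depend on $N$.

We choose the body frames so that the axis to be aligned in the incomplete problem is $e_1$. The error $\err(t;R,\sigma)$ is $\max_{i,j}\|R_i(t)-R_j(t)\|$ in the complete problem and $\max_{i,j}\|R_i(t)e_1-R_j(t)e_1\|$ in the incomplete problem.

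\begin{defn}\label{def:guaranteed}
A Borel set $X\subset G^N$ is \emph{guaranteed} if there is a protocol such that
\[
\lim_{t\to\infty}\ \sup_{\sigma\in\Sigma}\err(t;R,\sigma)=0
\quad\text{for every }R\in X .
\]
\end{defn}

No rate is prescribed, and the agents need not come to rest.

\begin{prob}
Find the suprema $P_N^{\mathrm c}$ and $P_N^{\mathrm i}$ of $\mu^N(X)$ over the sets that are guaranteed for complete and for incomplete synchronization, respectively.
\end{prob}

The next result puts both types of protocols in a single form.

\begin{prop}\label{prop:simplex}
For every protocol there are signals $\sigma_\lambda\in\Sigma$, $\lambda\in\Delta$, and, for each $t$, weights $p(\lambda)\in\Delta$ that vanish wherever $\lambda$ does, such that
\[
M_t(R,\lambda)=\sum\nolimits_i p_i(\lambda)R_i(t;R,\sigma_\lambda)
\]
has three properties: \emph{i)} it is continuous in $\lambda$; \emph{ii)} it does not depend on $R_j$ when $\lambda_j=0$; and \emph{iii)} $M_t(gR,\lambda)=gM_t(R,\lambda)$.
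\end{prop}

\begin{proof}
Property iii) follows from~\eqref{eq:frame}. For a continuous protocol, fix any period. Let $\sigma_\lambda$ be the periodic signal in which the agents $j=1,\dots,N$ act in turn as the hub of a star, each for a fraction $\lambda_j$ of the period. The hub has no neighbors and is the only neighbor of every other agent. With $p(\lambda)=\lambda$, properties i) and ii) follow from Definition~\ref{def:protocol}.

For a delayed protocol, set $\lambda^0=\lambda$, and let $\lambda^{k+1}\in\Delta$ be given by
\[
\lambda_i^{k+1}\ \propto\ \prod\nolimits_{j\in\Nset}|2\lambda_j^k-\lambda_i^k| .
\]
The product is positive when $\lambda_i^k$ is the smallest positive entry of $\lambda^k$. Hence each $\lambda^k$ is well defined and continuous in $\lambda$. On $[k\tau,(k+1)\tau)$, let $j\ne i$ be a neighbor of $i$ if $2\lambda_j^k\ge\lambda_i^k$. An agent of largest weight is a neighbor of all the others, so $\sigma_\lambda\in\Sigma$.

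Suppose $\lambda_i^{k+1}>0$. Then $\lambda_i^k>0$, and $2\lambda_j^k\ne\lambda_i^k$ for all $j$. So the neighbor set of $i$ at time $k\tau$ is locally constant in $\lambda$, and its members satisfy $\lambda_j^k>0$. By induction, whenever $\lambda_i^k>0$, the view $\xi_i(k)$ is locally constant in $\lambda$ and involves only those $R_j$ with $\lambda_j>0$. Take $p(\lambda)=\lambda^k$ with $k\tau\ge t$. Since rotations are bounded, i) and ii) follow.
\end{proof}

If $R$ lies in a guaranteed set, then $\err(t;R,\sigma_\lambda)<1$ for all $\lambda$ once $t$ is large. In the complete problem, $M_t$ is then at distance less than one from a rotation. In the incomplete problem, $M_te_1$ is at distance less than one from a unit vector. Thus, for all large $t$ and all $\lambda$,
\begin{equation}\label{eq:nondeg}
\det M_t(R,\lambda)>0,\ \text{ respectively }\ M_t(R,\lambda)e_1\ne0 .
\end{equation}

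\subsection{Complete synchronization cast as avoidance of half-turns}
We call $Y\subset G^3$ \emph{liftable} if there are odd functions $\chi_{12},\chi_{23},\chi_{31}:\Sn{3}\to\{\pm1\}$, not necessarily measurable, such that
\begin{equation}\label{eq:signs}
\chi_{12}(q_1^{-1}q_2)\,\chi_{23}(q_2^{-1}q_3)\,\chi_{31}(q_3^{-1}q_1)=1
\end{equation}
whenever $(\Rot q_1,\Rot q_2,\Rot q_3)\in Y$.

\begin{prop}\label{prop:complete}
If $X$ is guaranteed for complete synchronization, then $X_I$ is liftable for every triple $I$. Moreover, $X$ $3$-avoids $\{\Id,s_v\}$ for every $v\in\Sn{2}$.
\end{prop}

\begin{proof}
Relabel so that $I=(1,2,3)$, and fix $t$. At the $i$th vertex of $\Delta$, Proposition~\ref{prop:simplex} gives $M_t=R_i\Rot u_i$ for a fixed $u_i\in\Sn{3}$. Given $q\in\Sn{3}$, put $R_i=\Id$ and $R_j=\Rot q$, and follow $M_t$ along the edge of $\Delta$ from $i$ to $j$. If its determinant stays positive, its orthogonal polar factor is a path in $G$. The lift of this path that starts at $u_i$ ends at $\chi^t_{ij}(q)\,q\,u_j$ for some sign $\chi^t_{ij}(q)$. This sign is odd in $q$, because the path depends only on $\Rot q$. Extend $\chi_{ij}^t$ to an odd function on all of $\Sn{3}$.

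Take $(q_1,q_2,q_3)$ over a point of $X_I$. By~\eqref{eq:nondeg}, for large $t$ the polar factor is defined on the whole face of $\Delta$ spanned by $I$. Its boundary loop is therefore contractible and lifts to a closed loop. By property iii), the lift along the edge from $i$ to $j$ takes $q_iu_i$ to $\chi^t_{ij}(q_i^{-1}q_j)q_ju_j$. So the functions $\chi^t_{ij}$ satisfy~\eqref{eq:signs} at this point for all large $t$. By Tychonoff's theorem they have a joint cluster point as $t\to\infty$, and it satisfies~\eqref{eq:signs} over all of $X_I$.

Next, let $\Rot h=s_v$, so that $h^{-1}=-h$. Suppose that~\eqref{eq:signs} held at the four triples $(q_1,h^\alpha q_2,h^\beta q_3)$, $\alpha,\beta\in\{0,1\}$. In the product of the four identities, all factors cancel in pairs except two. This gives
\[
\chi_{23}(q_2^{-1}hq_3)\,\chi_{23}(q_2^{-1}h^{-1}q_3)=1,
\]
which contradicts oddness.
\end{proof}

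\begin{prop}\label{prop:halfturn}
Let $T=\{\Id,s_v\}$ with $v$ uniform. If $a(S_n)\to0$ and $\liminf\mu(S_n)\ge\rho_c$, then $\inf_C\mu(S_n\triangle\Ball(C))\to0$. In particular,~\eqref{eq:abundant} holds for every $\rho>\rho_c$.
\end{prop}

The proof, which uses Theorem~\ref{thm:cap}, is given in Appendix~\ref{app:aux}.

\subsection{Incomplete synchronization cast as avoidance of chains}
A single half-turn is no obstruction here, since the agents may agree on one of the two ends of its axis. The obstruction is that this choice of an end cannot be made consistently while the axis is turned over.

\begin{defn}
Let $v_0,\dots,v_K\in\Sn{2}$ with $v_K=-v_0$. For $0\le k<K$, let $g_k,g_k'\in G$ satisfy $g_k^{-1}v_k=(g_k')^{-1}v_{k+1}$. The set
\[
T=\bigcup\nolimits_{k<K}\{g_k,\ s_{v_k}g_k,\ g_k',\ s_{v_{k+1}}g_k'\}
\]
is called a \emph{chain}.
\end{defn}

\begin{prop}\label{prop:incomplete}
If $X$ is guaranteed for incomplete synchronization, then $X$ $4$-avoids every chain.
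\end{prop}

\begin{proof}
We first make the choice of an end precise. Let $E$ be a $2$-connected finite complex with a free involution, and let $\varphi:E\to\Sn{2}$ be a continuous map that intertwines this involution with $s_v$. We use Borel equivariant cohomology with coefficients in $\mathbb F_2$. Let $w$ generate $H^1(\mathbb{RP}^\infty)$. By $2$-connectedness, $H^2_{\Zt}(E)=\mathbb F_2w^2\ne0$. The restriction
\[
H^2_{\Zt}(\Sn{2})\to H^2_{\Zt}(\{v\})\oplus H^2_{\Zt}(\{-v\})=\mathbb F_2^2
\]
is onto, because the next group in the exact sequence is $H^3(\Sn{2}/s_v,\{\pm v\})=0$. It is then bijective, because the Serre spectral sequence bounds the dimension of its domain by two. Let $c_v$ and $c_{-v}$ be the classes that restrict to $(1,0)$ and $(0,1)$. Since $c_v+c_{-v}=w^2$, exactly one of $\varphi^*c_v$ and $\varphi^*c_{-v}$ is nonzero. We call the corresponding point, $v$ or $-v$, the \emph{pole} of $\varphi$. Restricting $\varphi$ to an invariant $2$-connected subcomplex preserves the pole. Composing $\varphi$ with a rotation rotates the pole.

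Now suppose that $TQ_1\times\dots\times TQ_4\subset X_I$ for a chain $T$, with $I=(1,2,3,4)$ after relabeling. For finite nonempty $T'\subset G$, let $\Jn(T')$ be the join of four copies of the discrete set $T'$. It is $2$-connected, and its points are formal sums $x=\sum_{l=1}^4\lambda_l[\gamma_l]$ with $\gamma_l$ in the $l$th copy of $T'$. Set
\[
\Phi(x)=M_t(R,\lambda)e_1,\qquad R_l=\gamma_lQ_l\quad(l\le4).
\]
By Proposition~\ref{prop:simplex}, $\Phi$ is well defined and continuous, and $\Phi(gx)=g\Phi(x)$. By~\eqref{eq:nondeg}, we can fix $t$ so that $\Phi$ has no zero on $\Jn(T)$. Put $\varphi=\Phi/\|\Phi\|$.

The half-turn $s_{v_k}$ acts freely on $\Jn(T_k)$, where $T_k=\{g\in T:s_{v_k}g\in T\}$. Let $\epsilon_kv_k$, with $\epsilon_k=\pm1$, be the pole of $\varphi$ on $\Jn(T_k)$. The rotation $r=g_k'g_k^{-1}$ sends $v_k$ to $v_{k+1}$. It therefore maps $\{g_k,s_{v_k}g_k\}\subset T_k$ onto $\{g_k',s_{v_{k+1}}g_k'\}\subset T_{k+1}$. Restricting to the joins of these pairs and using $\varphi(rx)=r\varphi(x)$, we obtain $\epsilon_{k+1}=\epsilon_k$. On the other hand, $s_{v_K}=s_{v_0}$ and $T_K=T_0$, so $\epsilon_Kv_K=\epsilon_0v_0$. This contradicts $v_K=-v_0$.
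\end{proof}

\begin{prop}\label{prop:chains}
For every $\rho\in(\frac12,1)$ there is a random pattern that satisfies~\eqref{eq:abundant} and all of whose realizations are chains.
\end{prop}

The proof is given in Appendix~\ref{app:aux}.

\section{Analysis}\label{sec:analysis}
We begin with the lower bounds. With unit weights, the laws of~\cite{pereira} set the body angular velocity $\omega_i$ equal to
\begin{equation}\label{eq:laws}
\sum_{j\in\Nset_i}\tfrac12(R_i^TR_j-R_j^TR_i)^\vee
\quad\text{or}\quad
\sum_{j\in\Nset_i}e_1\times R_i^TR_je_1
\end{equation}
for complete or incomplete synchronization, respectively. Here $A^\vee$ is the vector of the skew-symmetric matrix $A$. Denote either sum by $\omega_i^\star$. For a body with inertia $\mathbf J_i$ and $\omega_i(0)=0$, we also consider the torque
\begin{equation}\label{eq:torque}
\omega_i\times\mathbf J_i\omega_i+\mathbf J_i\big(-2\omega_i+\tfrac1{2N}\omega_i^\star\big).
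\end{equation}
All of these laws are continuous protocols.

\begin{prop}\label{prop:laws}
Under~\eqref{eq:laws}, and also under~\eqref{eq:torque}, complete synchronization is guaranteed on $\bigcup_C\Ball(C)^N$. Likewise, incomplete synchronization is guaranteed on the set where $R_1e_1,\dots,R_Ne_1$ lie in some open hemisphere.
\end{prop}

At the kinematic level this is essentially known~\cite{pereira,lin,thunberg18}. Appendix~\ref{app:laws} gives a proof that includes the uniformity in $\sigma$ and the torque level. We can now state the main result.

\begin{thm}\label{thm:main}
For the protocols of Definition~\ref{def:protocol} and the guarantees of Definition~\ref{def:guaranteed},
\[
\lim_{N\to\infty}(P_N^{\mathrm c})^{1/N}=\frac12-\frac1\pi,
\qquad
\lim_{N\to\infty}(P_N^{\mathrm i})^{1/N}=\frac12 .
\]
Both exponents are attained by~\eqref{eq:laws}, and by~\eqref{eq:torque} from rest.
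\end{thm}

\begin{proof}
Proposition~\ref{prop:laws} gives $P_N^{\mathrm c}\ge\rho_c^N$ and $P_N^{\mathrm i}\ge2^{-N}$. For the upper bounds, choose guaranteed sets $X_N$ whose measure is at least half the supremum. In the complete problem, Propositions~\ref{prop:complete} and~\ref{prop:halfturn} allow us to apply Theorem~\ref{thm:volume} with $L=3$ and any $\rho>\rho_c$. In the incomplete problem, Propositions~\ref{prop:incomplete} and~\ref{prop:chains} allow us to apply it with $L=4$ and any $\rho>\frac12$.
\end{proof}

Only the first limit uses Theorem~\ref{thm:cap}. With~\cite{bekker} in its place, the same proof gives $\limsup(P_N^{\mathrm c})^{1/N}\le0.1943$.

A guaranteed set need not be connected, symmetric in the agents, or described by a region of $G$. The next theorem shows that optimality forces such a description.

\begin{thm}\label{thm:rigid}
Let $X_N$ be guaranteed for complete synchronization, with $\mu^N(X_N)^{1/N}\to\frac12-\frac1\pi$. Then for each $N$ there are fixed $C_1,\dots,C_N\in G$ such that, for $R$ uniform in $X_N$,
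\[
\max_{C\in G}\ \frac1N\,\big|\{i\in\Nset:R_iC_i\in\Ball(C)\}\big|\ \to\ 1
\]
in probability.
\end{thm}

The proof is given in Appendix~\ref{app:rigid}. It uses the equality case of Theorem~\ref{thm:cap}.

\begin{rem}
The upper bounds use only that the error is eventually below one, uniformly over the signals $\sigma_\lambda$ for which $\lambda$ has at most four nonzero entries. For continuous protocols, these are periodic switchings among at most four stars, and their average dwell time can be made as large as desired.

Uniformity is automatic for a continuous protocol with the following stability property: for some $\varepsilon>0$, an error that falls below $\varepsilon$ under such a signal stays below one afterwards. Indeed, if each of these signals leads to synchronization from $R$, the open sets $\{\lambda:\err(t;R,\sigma_\lambda)<\varepsilon\}$, $t\ge0$, cover a compact set, and finitely many of them suffice.
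\end{rem}

\section{Examples}\label{sec:examples}
\emph{Changes of body frames.} The rotations $C_i$ in Theorem~\ref{thm:rigid} cannot be omitted. Choose smooth paths $C_i(t)$, known to all agents, with $C_i(0)=C_i$ and $C_i(t)=\Id$ for $t\ge1$. From relative measurements, the agents can make the frames $R_i(t)C_i(t)$ obey the first law in~\eqref{eq:laws}. This guarantees all configurations for which the $R_iC_i$ lie in one ball $\Ball(C)$.

\emph{Small networks.} Proposition~\ref{prop:complete} also gives an explicit bound for each $N$. Fix a half-turn $s$. By~\eqref{eq:frame}, we may assume $sX=X$. For $R\in G^N$, consider the sets $W\subset\{1,\dots,N-1\}$ such that replacing $R_i$ by $sR_i$ for all $i\in W$ yields a point of $X$. This family shatters no pair, since that pair and agent $N$ would contradict $3$-avoidance. By Sauer's lemma~\cite{sauer}, it has at most $N$ members. Averaging over $R$ gives $P_N^{\mathrm c}\le N2^{1-N}$. For six agents, as in the simulations of~\cite{pereira}, no protocol guarantees complete synchronization from more than $\frac3{16}$ of the initial conditions.

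\emph{The role of the assumptions.} With a common frame, linear consensus in exponential coordinates guarantees a set of full measure; compare~\cite{thunberg14}. If the graph is strongly connected at all times, as in~\cite{pereira}, sampled-data agents that communicate can relay the attitude of agent $1$ to everyone and synchronize globally. So the upper bounds hold for rooted switching without a common frame, and they do not extend to either of these settings.

\section{Conclusions}
We found the exponential order of the largest sets from which continuous or delayed protocols without a common frame can guarantee attitude synchronization, uniformly over rooted switching. The ball of radius $\frac\pi2$ and the hemisphere are optimal in this sense, and for complete synchronization the ball is essentially the only optimal region. The subexponential factors remain open, as does the description of all optimal sets for incomplete synchronization.

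\appendices
\section{Proof of Theorem~\ref{thm:volume}}\label{app:volume}
Let $H$ be the binary entropy function. If a density $f$ gives mass $q$ to a set $S$, the log-sum inequality yields
\begin{equation}\label{eq:logsum}
D(f)\ge q\log\frac1{\mu(S)}-H(q).
\end{equation}
For $S=\{f>\eta\}$ with $\eta\le\frac12$, we have $q\ge1-\eta$, and so
\begin{equation}\label{eq:level}
D(f)\ge(1-\eta)\log\frac1{\mu(\{f>\eta\})}-H(\eta).
\end{equation}

Let $X\subset G^N$ be compact with $\mu^N(X)\ge e^{-(\kappa+o(1))N}$, where $\kappa$ is fixed and $N\to\infty$ along some sequence. Let $R$ be uniform in $X$, and let $\pi$ be an independent uniform permutation of $\Nset$. For $k<N$, let $\mathcal F_k$ be generated by $\pi_1,\dots,\pi_k$ and $R_{\pi_1},\dots,R_{\pi_k}$. For each of the remaining agents $i$, let $f_i^k$ be the conditional density of $R_i$ given $\mathcal F_k$.

\begin{prop}\label{prop:pin}
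Assume that $X$ $L$-avoids every realization of $T$. There is $k=o(N)$ such that, with $f_j=f_j^k$, $i=\pi_{k+1}$ and $I=(\pi_{k+1},\dots,\pi_{k+L})$:
\begin{enumerate}
\item[a)] $\Ex D(f_i)\le\kappa+o(1)$;
\item[b)] $\Ex\,\zeta\to0$, where $\zeta$ is the mass of $G^L\setminus X_I$ under the product density $\bigotimes_{j\in I}f_j$;
\item[c)] $\Ex\,a(\{f_i>\eta\})\to0$ for every fixed $\eta>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $d_k=\Ex D(f^k_{\pi_{k+1}})\ge0$. The chain rule for relative entropy gives $\sum_{k<N}d_k=-\log\mu^N(X)$. By symmetry and convexity of $D$,
\[
d_k=\Ex D(f^k_{\pi_{k+2}})\le\Ex D(f^{k+1}_{\pi_{k+2}})=d_{k+1}.
\]
With $n=\lfloor\sqrt N\rfloor$, it follows that $d_{nL}\le\kappa+o(1)$. Hence some $k\in\{0,L,\dots,(n-1)L\}$ satisfies $d_{k+L}-d_k\le d_{nL}/n=o(1)$. For this $k$, a) holds.

Given $\mathcal F_k$ and $I$, consider the relative entropy of the joint law of $(R_j)_{j\in I}$ with respect to the product of its marginals. Its expectation is $\sum_{l=0}^{L-1}(d_{k+l}-d_k)=o(1)$. The joint law is carried by $X_I$, so this relative entropy is at least $-\log(1-\zeta)\ge\zeta$. This proves b).

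For c), let $S_j=\{f_j>\eta\}$. Then
\begin{equation}\label{eq:bad}
\mu^L\Big(\prod\nolimits_{j\in I}S_j\setminus X_I\Big)\le\eta^{-L}\zeta .
\end{equation}
Draw $T$ independently and put $A_j=\{Q:TQ\subset S_j\}$. By avoidance, every point of $\prod_{j\in I}A_j$ is moved into the set in~\eqref{eq:bad} by one of the at most $m^L$ elements of $T^L$. Therefore
\[
\prod\nolimits_{j\in I}\mu(A_j)\le(m/\eta)^L\zeta .
\]
Given $\mathcal F_k$ and $T$, the tuple $I$ is a sample without replacement from $N-k$ agents. Sampling with replacement changes the mean of the left side by at most $L^2/(N-k)$. By Jensen's inequality, the expectation of the left side is thus at least $(\Ex\,a(S_i))^L-o(1)$. Now c) follows from b).
\end{proof}

\begin{proof}[of Theorem~\ref{thm:volume}]
Suppose that the conclusion fails. By inner regularity, Proposition~\ref{prop:pin} applies to compact subsets of infinitely many $X_N$, with some $\kappa<\log\frac1\rho$. Choose $\kappa'>\kappa$ and $\eta\in(0,\frac12)$ such that $(1-\eta)\log\frac1\rho-H(\eta)>\kappa'$. By a) and Markov's inequality, $D(f_i)\le\kappa'$ with probability at least $1-\kappa/\kappa'-o(1)$. On this event,~\eqref{eq:level} gives $\mu(\{f_i>\eta\})\ge\rho$. Then~\eqref{eq:abundant} contradicts c).
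\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
We first show that a liftable set determines the relative position of the balls in any product that it almost contains.

\begin{prop}\label{prop:centers}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a liftable Borel set $Y$ contains both $\prod_{l=1}^3\Ball(b_l)$ and $\prod_{l=1}^3\Ball(b_l')$ up to sets of measure $\delta$, then $\theta(b_1^{-1}b_2,(b_1')^{-1}b_2')\le\varepsilon$.
\end{prop}

\begin{proof}
Suppose there are counterexamples $Y_n$ with $\delta_n\to0$. Pass to a subsequence along which all six centers converge, and along which the measures of the two limit products outside $Y_n$ are summable. By the Borel--Cantelli lemma, almost every point of these products lies in all but finitely many $Y_n$. A cluster point of the sign functions therefore satisfies~\eqref{eq:signs} almost everywhere over both products.

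Let $\beta_1,\beta_2$ be quaternions of the first two limit centers of the first product. Fixing a typical $q_3$, we obtain sign functions $\psi_1,\psi_2$ such that
\[
\chi_{12}(q_1^{-1}q_2)=\psi_1(q_1)\psi_2(q_2)
\]
for almost all $(q_1,q_2)\in\beta_1\Cone\times\beta_2\Cone$. Multiply these identities for the pairs $(q_1,q_2)$, $(uq_1,uq_2)$, $(q_1,uq_2)$ and $(uq_1,q_2)$. This gives
\[
\chi_{12}(q_1^{-1}uq_2)=\chi_{12}(q_1^{-1}u^{-1}q_2)
\]
for almost all $(q_1,q_2,u)$ for which the four pairs lie in $\beta_1\Cone\times\beta_2\Cone$.

The map that sends $(q_1,q_2,u)$ to these two arguments is a submersion at $u=1$. Hence every point of $(\beta_1\Cone)^{-1}\beta_2\Cone$ has a neighborhood $U$ such that $\chi_{12}(q)=\chi_{12}(q')$ outside a null subset of $U\times U$. So $\chi_{12}$ is almost everywhere constant on $U$. Since $\Cone$ is invariant under inversion and conjugation, $(\beta_1\Cone)^{-1}\beta_2\Cone$ is the open hemisphere centered at $\beta_1^{-1}\beta_2$. By connectedness and oddness,
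\[
\chi_{12}(q)=\pm\operatorname{sign}\ip{q}{\beta_1^{-1}\beta_2}\quad\text{almost everywhere},
\]
with a constant choice of sign. The same holds for the second product. So the two hemispheres have equal or opposite centers, and the two relative rotations coincide in the limit. This is a contradiction.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rigid}]
After removing a vanishing fraction of its measure, we may assume that $X=X_N$ is compact. Apply Proposition~\ref{prop:pin} with $T=\{\Id,s_v\}$, $L=3$ and $\kappa=\log(1/\rho_c)$. Let $\eta=\eta_N\to0$ so slowly that, with $S_l=\{f_l>\eta\}$, both $\Ex\,a(S_i)$ and $\eta^{-3}\Ex\,\zeta$ tend to zero. All limits of random quantities below are in probability.

Proposition~\ref{prop:halfturn} gives $\mu(S_i)\le\rho_c+o(1)$, so $D(f_i)\ge\kappa-o(1)$ by~\eqref{eq:level}. Together with a) and $D\ge0$, this forces $D(f_i)\to\kappa$. Using~\eqref{eq:level} again, we get $\mu(S_i)\to\rho_c$. By Proposition~\ref{prop:halfturn}, we can choose an $\mathcal F_k$-measurable center $b_l$ for each remaining agent $l$, from a countable dense subset of $G$, such that
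\begin{equation}\label{eq:close}
\mu(S_i\triangle\Ball(b_i))\to0 .
\end{equation}
By symmetry, the same holds for every entry of $I$. By~\eqref{eq:bad}, the liftable set $X_I$ contains $\prod_{l\in I}\Ball(b_l)$ up to measure $o(1)$.

Repeat the construction with the same $\pi$ and an independent copy $R'$ of $R$, and call the resulting centers $b_l'$. Put $j=\pi_{k+2}$, $C_l=(b_l')^{-1}$ and $C=b_jC_j$. For $l\in\{\pi_1,\dots,\pi_k\}$, put $C_l=\Id$. Proposition~\ref{prop:centers} and the bi-invariance of $\theta$ give $\theta(b_iC_i,C)\to0$. Thus~\eqref{eq:close} also holds with $b_i$ replaced by $CC_i^{-1}$.

Given $\mathcal F_k$, $\pi$ and $R'$, the attitude $R_i$ has density $f_i$. Its mass outside $S_i$ is at most $\eta$. Its mass on $S_i\setminus\Ball(CC_i^{-1})$ tends to zero by~\eqref{eq:logsum}, since $D(f_i)\to\kappa$. Hence $\Prb(R_iC_i\notin\Ball(C))\to0$.

Finally, fix values of $R'$, $\pi_1,\dots,\pi_k$ and $j$ for which the conditional probability of this event is at most its mean. The $C_l$ are now deterministic, and $R$ is still uniform in $X$. The index $i$ is uniform among $N-o(N)$ agents, and $C$ does not depend on $i$. So the expected fraction of agents $l$ with $R_lC_l\notin\Ball(C)$ tends to zero.
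\end{proof}

\section{Auxiliary results}\label{app:aux}
We use the Peter--Weyl decomposition $f=\sum_{\ell\ge0}f_\ell$ of $f\in L^2(G)$. Under left translations, the $\ell$th component is a sum of copies of the irreducible representation of dimension $2\ell+1$. In that representation, a rotation by $\vartheta$ has eigenvalues $e^{\mathrm{i}r\vartheta}$, $r=-\ell,\dots,\ell$.

\begin{proof}[of Proposition~\ref{prop:halfturn}]
We have $a(S)=\ip{1_S}{A1_S}$, where $Af(Q)=\Ex_vf(s_vQ)$. The operator $A$ acts on the $\ell$th component as $(-1)^\ell/(2\ell+1)$, so it is compact. Let $\phi$ be the weak limit of any subsequence of $1_{S_n}$. Then $0\le\phi\le1$, $\int\phi\,d\mu\ge\rho_c$ and $\ip{\phi}{A\phi}=0$. Hence $S=\{\phi>0\}$ satisfies $a(S)=0$.

Suppose that $Q$ and $s_vQ$ are both density points of $S$. Let $U$ be the ball of radius $r$ about $Q$, and $U'$ the ball of radius $2r$ about $s_vQ$. For small $r$, both $U\setminus S$ and $U'\setminus S$ have measure less than $\mu(U)/3$. For all $v'$ near $v$ we have $s_{v'}U\subset U'$, and so $\mu(S\cap s_{v'}S)\ge\mu(U)/3$. This contradicts $a(S)=0$.

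Theorem~\ref{thm:cap} thus applies to the set of density points of $S$, and gives $\mu(S)\le\rho_c\le\int\phi\,d\mu$. Therefore $\phi=1_S$ almost everywhere, and $S$ is a ball $\Ball(C)$ up to a null set. Weak convergence of indicators to an indicator is strong convergence, which proves the claim.
\end{proof}

\begin{proof}[of Proposition~\ref{prop:chains}]
Write $\rho=\frac12+\varepsilon$ and $n_0=\lceil8\pi/\varepsilon^2\rceil$. Choose $K$ uniformly in $\{2,4,\dots,2^{n_0}\}$, and let $Z$ be the rotation about $e_3$ by $\vartheta=\pi/K$. Choose $U\in G$ uniformly and set $v_k=UZ^ke_1$, so that $v_K=-v_0$. Independently for each $k<K$, choose $w_k\in\Sn{2}$ uniformly. Then choose $g_k$ and $g_k'$ independently and uniformly on the circles $\{g:gw_k=v_k\}$ and $\{g:gw_k=v_{k+1}\}$. This defines a random chain $T$ with at most $2^{n_0+2}$ elements, and $TQ$ has the same law as $T$.

Let $\mu(S)\ge\rho$, and let $h_v(w)$ be the fraction of the circle $\{g:gw=v\}$ that lies in $S$. Left multiplication by $s_v$ preserves this circle. So a uniform point $g$ of it satisfies $g,s_vg\in S$ with probability at least $u_v(w)=\max(2h_v(w)-1,0)$. With inner products and norms in $L^2(\Sn{2})$, it follows that
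\[
\Prb(T\subset S\mid K,U)\ge\prod\nolimits_{k<K}\ip{u_{v_k}}{u_{v_{k+1}}} .
\]
For every $v$, the mean of $h_v$ is $\mu(S)$, so $\|u_v\|\ge2\varepsilon$. Also, $\|u_v-u_{v'}\|\le2\|h_v-h_{v'}\|$. Hence
\begin{equation}\label{eq:link}
\ip{u_v}{u_{v'}}\ge4\varepsilon^2-2\|h_v-h_{v'}\|^2 .
\end{equation}

It remains to bound the increments of $h$. Let $f=1_S$, and let $P$ be the average over left translations by rotations about $e_1$. Then
\[
h_{Ue_1}(g^{-1}e_1)=\big(P[f(U\,\cdot)]\big)(g).
\]
In the $\ell$th irreducible representation, $P$ is the projection onto a unit vector $z_\ell$, and $\|z_\ell-Zz_\ell\|\le\min(2,\ell\vartheta)$. Each $UZ^k$ is uniform, so Schur orthogonality gives
\begin{align*}
\Ex\Big[\sum_{k<K}&\|h_{v_k}-h_{v_{k+1}}\|^2\,\Big|\,K\Big]
=K\sum_{\ell\ge1}\frac{\|z_\ell-Zz_\ell\|^2}{2\ell+1}\|f_\ell\|^2\\
&\le\frac\pi2\sum_{\ell\ge1}\min\Big(\ell\vartheta,\frac4{\ell\vartheta}\Big)\|f_\ell\|^2 .
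\end{align*}
For fixed $\ell$, the minima add up to at most $8$ over all dyadic values of $K$. Since $\|f\|\le1$, the unconditional expectation is at most $4\pi/n_0\le\varepsilon^2/2$. With probability at least $\frac12$, all squared increments are therefore at most $\varepsilon^2$. By~\eqref{eq:link}, $a(S)\ge\frac12(2\varepsilon^2)^{2^{n_0}}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:laws}}\label{app:laws}
We use the unit vector form of~\cite{pereira}. In the incomplete problem, let $\nu_i=R_ie_1$ and $w_{ij}=1$. In the complete problem, let $\nu_i$ be a quaternion of $R_i$, with all initial values chosen in one open cone of half-angle $\frac\pi4$, and let $w_{ij}=\ip{\nu_i}{\nu_j}$. Then~\eqref{eq:laws} becomes
\[
\dot\nu_i=\sum\nolimits_{j\in\Nset_i}w_{ij}(\nu_j-\ip{\nu_i}{\nu_j}\nu_i).
\]

Under~\eqref{eq:torque}, $\dot\omega_i=-2\omega_i+\omega_i^\star/(2N)$. In the incomplete problem, $\omega_i$ thus stays orthogonal to $e_1$. In both problems we obtain
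\[
\ddot\nu_i+2\dot\nu_i+\|\dot\nu_i\|^2\nu_i=u_i-\ip{\nu_i}{u_i}\nu_i,
\]
where $u_i=\frac1{2N}\sum_{j\in\Nset_i}w_{ij}\nu_j$. Since $\|u_i\|\le\frac12$ and $\dot\nu_i(0)=0$, we have $\|\dot\nu_i\|\le\frac14$. With $z_i=\nu_i+\dot\nu_i$,
\begin{align*}
\dot\nu_i&=z_i-\nu_i,\\
\dot z_i&=u_i+\big(1-\ip{\nu_i}{u_i}-\|\dot\nu_i\|^2\big)\nu_i-z_i ,
\end{align*}
and the coefficient of $\nu_i$ in the last line is positive. The graph of these $2N$ vectors is rooted at $z_i$ whenever the network is rooted at $i$.

In all cases we have finitely many vectors with $1\le\|y_a\|\le2$ and
\[
\dot y_a=\sum\nolimits_{b\ne a}c_{ab}(t)y_b-\gamma_a(t)y_a .
\]
Let $\mathcal K$ be the convex cone spanned by their initial values. There are a unit vector $v$ and $c>0$ such that $\ip vy\ge c\|y\|$ on $\mathcal K$, and $w_{ij}\ge c$ whenever $\nu_i,\nu_j\in\mathcal K$. While all $w_{ij}$ are positive, all $c_{ab}$ are nonnegative, so the transition matrix is nonnegative and every $y_a$ stays in $\mathcal K$. By continuity, this holds for all time. The central projections $x_a=y_a/\ip v{y_a}$ satisfy
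\[
\dot x_a=\sum\nolimits_{b\ne a}c_{ab}\frac{\ip v{y_b}}{\ip v{y_a}}(x_b-x_a).
\]
The row sums of these weights are at most some $\Lambda$. The weights are at least some $c_0\in(0,1)$ on the edges of a rooted graph determined by $\sigma(t)$. Neither constant depends on $\sigma$.

Consider one coordinate of the $x_a$, rescaled to have range $[0,1]$ at a given time. Let $W_+=\{a:x_a\ge\epsilon\}$ and $W_-=\{a:x_a\le1-\epsilon\}$ with $\epsilon=\frac12$. These sets cover all indices. During the next unit of time, some graph is active for a total time of at least $2^{-N^2}$. Its root lies in one of the two sets, say $W_+$. Unless $W_+$ contains every index, some $a\notin W_+$ has a neighbor $b\in W_+$ in that graph. Throughout the interval, $x_b\ge\epsilon e^{-\Lambda}$. At its end, $x_a\ge\epsilon'=\epsilon c_02^{-N^2}e^{-2\Lambda}$. With $\epsilon'$ in place of $\epsilon$, the set $W_+$ has gained an index and neither set has lost one.

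After at most $4N$ such steps, one of the two sets contains every index. The range has then shrunk by a factor that is independent of $\sigma$. So the error tends to zero exponentially, uniformly over $\Sigma$.\hfill$\blacksquare$

\end{document}
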